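\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Training Autoencoders on Arbitrary Data:\\ A Neural Tangent Kernel Analysis Without a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel-based proofs that gradient descent reaches zero loss require a width, or an initialization scale, that diverges as the least eigenvalue $\lambda_0$ of the neural tangent kernel tends to zero. We show that autoencoders need no such requirement. On \emph{every} set of $n$ unit vectors in $\R^d$, gradient descent trains a two-layer ReLU autoencoder to zero loss with high probability. It starts from a mirrored Gaussian initialization whose scale is polynomial and independent of the data geometry. In this setting we determine the worst-case width up to constants:
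\begin{enumerate}
\item it is $\Theta(nd)$ when only the encoder is trained (the lower bound is for $n\le e^{cd}$), and
\item it is $O(n)$ when both layers are trained, which is optimal for $n\le d$.
\end{enumerate}
The second bound holds at every depth. It has no supervised counterpart, even for three samples.

The upper bounds follow from a general theorem on locally polynomial models. At a random initialization, lazy training converges whenever the linearized model fits the labels with bounded norm, at a scale that does not depend on the spectrum of the kernel. For the ordinary LeCun initialization, we also show that gradient flow reaches loss $\epsilon$ on every dataset at a width logarithmic in $1/\epsilon$.
\end{abstract}

\section{Introduction}

The neural tangent kernel (NTK) \cite{jacot} is the main tool for proving that gradient descent fits a neural network to its training set. The argument has a standard form \cite{du,arora,oymak,liu}. The kernel starts with a least eigenvalue of order $\lambda_0>0$, training perturbs it by less than this amount, and so the loss decreases geometrically. Keeping the perturbation this small costs a width or an output scale polynomial in $1/\lambda_0$. No function of the sample size and dimension bounds this cost, since two nearly equal samples make $\lambda_0$ as small as one likes.

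Nguyen, Wong and Hegde \cite{nwh} brought this argument to two-layer ReLU autoencoders. They proved convergence at width of order $n^5d^4\lambda_n/\lambda_0^4$ when only the encoder moves (\emph{weak training}), and $nd\lambda_n^3/\lambda_0^4$ when both layers move (\emph{joint training}). Here $\lambda_n$ is the squared spectral norm of the data. Their work raises two questions. First, why should $\lambda_0$ appear? Nearby inputs are hard to fit when their labels disagree, but the labels of an autoencoder are its inputs. Second, how large is the benefit of joint training? A comparison of two upper bounds cannot tell.

Earlier ways of avoiding $\lambda_0$ give up either exact convergence or quantitative control. Daniely \cite{daniely} reaches error $\epsilon$ at width polynomial in $1/\epsilon$. Chizat, Oyallon and Bach \cite{cob} multiply the model by a scale $\alpha$. Their conditioning-free bounds hold up to a finite time $T$, and Boix-Adser\`a and Littwin \cite{boix} showed that $\alpha$ must grow linearly with $T$ at a worst-case starting point. Of the two infinite-horizon results in \cite{cob}, one needs $\alpha$ to grow like the inverse cube of the least singular value of the Jacobian, and the other is qualitative. Q.~Nguyen \cite{quynh} obtains width $n$, but assumes that the initial features have rank $n$ and chooses the scale according to their least singular value. Linear targets have also been studied from small initializations \cite{tinaz}, a regime complementary to ours.

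\paragraph{Our contributions.} We answer both questions in the lazy training setting of \cite{cob}.
\begin{enumerate}
\item We prove a convergence theorem for locally polynomial models whose scale requirement involves no eigenvalue of the kernel. The kernel may be singular or arbitrarily ill-conditioned (Theorem \ref{thm:general}).
\item We show that joint training converges on every dataset at width $O(n)$, at any depth (Theorem \ref{thm:joint} and Corollary \ref{cor:deep}). With $1$-Lipschitz labels, no width suffices for all three-point datasets (Proposition \ref{prop:sup}).
\item We show that weak training converges on every dataset at width $O(nd)$ and fails on an explicit dataset at width $nd/40$ (Theorems \ref{thm:weak} and \ref{thm:lower}). Joint training therefore saves a factor of order $d$.
\item We identify the trained autoencoder with the minimum-norm kernel interpolant at finite width, again without a spectral assumption (Theorem \ref{thm:bias}).
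\item For independent weights at the usual scale, we show that width $O(n^2d^2\log(nd/\epsilon))$ gives loss $\epsilon$ on every dataset (Theorem \ref{thm:lecun}).
\end{enumerate}

\paragraph{Techniques.} In our setting the kernel can move by far more than its least eigenvalue, so Weyl's inequality is useless. We replace it with three observations.
\begin{enumerate}[label=(\roman*)]
\item Near a random point, a polynomial changes slowly \emph{relative to its own size}, whatever its coefficients. Scalar forms of this idea appear in \cite{blum,kane1}. Applied to the minors of the Jacobian, it stabilizes every singular value, however small.
\item The residual is then a combination of approximate singular directions with bounded coefficients. We prove this by composing flows, in the spirit of the ball-box theorem \cite{nsw}.
\item Gradient descent travels a bounded distance per singular value. This is a Kurdyka--\L ojasiewicz length estimate \cite{kurdyka} whose total is independent of the spectrum. For quadratic losses, bounds of this kind are in \cite{gupta}.
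\end{enumerate}
For autoencoders, the identity $\phi(z)-\phi(-z)=z$ and the small-ball method \cite{km} verify the hypothesis on the labels.

\section{Overview of main results}

\textbf{Notation.} We write $\norm{\cdot}$ for Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $J^\dagger$ for the pseudo-inverse. The closed ball is $\Ball(\theta,\rho)$. The letters $C,c$ denote positive absolute constants, and $\delta\in(0,1/2)$ is a failure probability. Jacobians act on matrices by treating them as vectors.

\subsection{Two-layer autoencoders}

We use the network and loss of \cite{nwh}. The data $X=[x_1,\dots,x_n]\in\R^{d\times n}$ are fixed unit vectors, and we assume nothing else about them. Put $\lambda_n=\norm{X}^2\le n$ and $\phi(z)=\max(z,0)$. For $W=[w_1,\dots,w_m]$ and $A=[a_1,\dots,a_m]$ in $\R^{d\times m}$,
\begin{equation}\label{eq:model}
U=\frac1{\sqrt{md}}A\phi(W^\top X),\qquad \Loss=\frac12\norm{X-U}_F^2 .
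\end{equation}
The initialization is the mirrored one of \cite{cob}. The width $m$ is even. For $r\le m/2$ the vectors $w_r,a_r\sim\N(0,\sigma^2I)$ are independent, and $w_{r+m/2}=w_r$, $a_{r+m/2}=-a_r$. Afterwards the two halves are updated separately. Every trained weight has the same step size:
\begin{equation}\label{eq:scale}
\sigma^2\ge C\,\frac{m^4n^{10}d^{13}}{\kappa\,\delta^3},\qquad \text{step size}=\frac1{32\sigma^2\lambda_n}.
\end{equation}
The parameter $\kappa\in(0,1]$ matters only in Theorem \ref{thm:bias}; otherwise one can take $\kappa=1$. We have not optimized the exponents.

\begin{Remark}[Scale as width]
If $\sigma^4$ is an integer, the same outputs arise from \eqref{eq:model} with unit-variance weights and step size $1/(32\lambda_n)$, when each initial neuron is repeated $\sigma^4$ times. Thus \eqref{eq:scale} can also be read as a polynomial width requirement.
\end{Remark}

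\subsection{Learning dynamics}

\begin{Theorem}[Informal version of Theorems \ref{thm:weak} and \ref{thm:lower}]
If $m\ge Cnd$, weak training converges to zero loss on every dataset with high probability. If $m\le nd/40$ and $5\le n\le e^{cd}$, it fails with high probability on $n$ equally spaced points of a circle.
\end{Theorem}

\begin{Theorem}[Informal version of Theorem \ref{thm:joint}]
If $m\ge Cn$, joint training converges to zero loss on every dataset with high probability. The loss after $k$ steps is $O(d^2\lambda_n/k)$.
\end{Theorem}

\paragraph{Comparisons with existing work.} Table \ref{tab} lists the closest results. The initializations differ, so our theorems do not contain those of \cite{nwh}. Our exact convergence results are in the lazy regime, where no activation on the training set changes sign. Theorem \ref{thm:lecun} allows sign changes, but concerns gradient flow and a positive target loss. We leave open whether $\lambda_0$ can be removed under the exact initialization of \cite{nwh}, and we do not treat tied weights.

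\begin{table}[h]\centering\small
\begin{tabular}{|l|l|c|l|c|}\hline
Regime & Reference & Width & Initialization & Loss\\\hline\hline
Weak & \cite{nwh} & $n^5d^4\lambda_n/\lambda_0^4$ & independent, unit scale & $0$\\
 & This work & $nd$ & mirrored, polynomial scale & $0$\\\hline
Joint & \cite{nwh} & $nd\lambda_n^3/\lambda_0^4$ & independent, unit scale & $0$\\
 & \cite{quynh} & $n$, if features have rank $n$ & scale depends on conditioning & $0$\\
 & This work & $n$ & mirrored, polynomial scale & $0$\\
 & This work & $n^2d^2\log(nd/\epsilon)$ & LeCun & $\epsilon$\\\hline
\end{tabular}
\caption{Sufficient widths, up to constants, at a fixed failure probability.}\label{tab}
\end{table}

\subsection{Inductive bias}

Let $\mathcal K_0\in\R^{nd\times nd}$ be the empirical NTK of the trained weights at initialization, and let $K_0(x,X)\in\R^{d\times nd}$ be its value between an input $x$ and the data. The next result is a finite-width counterpart of \cite[Theorem 2.3]{nwh} that does not require an invertible kernel.

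\begin{Theorem}\label{thm:bias}
Fix a unit vector $x$. In the setting of Theorem \ref{thm:weak} or \ref{thm:joint}, with probability at least $1-2\delta$ the limiting network $f_\infty$ satisfies
\[
\norm{f_\infty(x)-K_0(x,X)\,\mathcal K_0^\dagger\,\mathrm{vec}(X)}\le C\kappa d .
\]
\end{Theorem}

\section{The Neural Tangent Kernel Without a Spectral Gap}

Fix a Borel map $F:\R^p\to\R^N$, an integer $\nu\ge1$ and $\rho\in(0,1]$. Call $\theta$ \emph{regular} if $F$ agrees on $\Ball(\theta,\rho)$ with a polynomial map of degree at most $\nu$. Write $J=DF$ and $J_0=J(\theta_0)$. Given labels $y\in\R^N$, we run gradient descent with step size $\eta/\alpha^2$ on
\begin{equation}\label{eq:gen}
\tfrac12\norm{y-u}^2,\qquad u=\alpha\bigl(F(\theta^+)-F(\theta^-)\bigr),\qquad \theta^+(0)=\theta^-(0)=\theta_0 .
\end{equation}

\begin{Theorem}\label{thm:general}
Fix $y$, $B>0$ and $\kappa\in(0,1]$, and let $\theta_0\sim\N(0,I_p)$. The following holds outside an event of probability $\delta$. Suppose that $\theta_0$ is regular, that $J_0v=y$ has a solution with $\norm v\le B$, and that
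\[
\alpha\ge 10^9\,\frac{B\,p^3N^9\nu^5}{\kappa\rho\,\delta^2},\qquad 0<\eta\le\frac1{16\norm{J_0}^2}.
\]
Then:
\begin{enumerate}[label=(\roman*)]
\item $\norm{y-u(k)}^2\le 2B^2/(\eta(k+1))$ for all $k$. Also $\norm{y-u(k)}^2\le(1-\eta s^2/4)^k\norm y^2$, where $s$ is the least nonzero singular value of $J_0$.
\item The iterates have total path length at most $48NB/\alpha<\kappa\rho$, and so converge.
\item $\norm{\alpha(\theta^+(\infty)-\theta^-(\infty))-J_0^\dagger y}\le\kappa B$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
The randomness of $\theta_0$ is essential. Take $F(\theta)=\epsilon\theta-\theta^3$, $\theta_0=0$ and $y=\epsilon$, so that $B=1$. Gradient flow keeps $\theta^-=-\theta^+$ and cannot pass the local maximum of $F$. It therefore fails unless $\alpha\ge\epsilon^{-1/2}$.
\end{Remark}

We prove the theorem through Lemmas \ref{lem:poly}--\ref{lem:grad}. The case $y=0$ is trivial, so assume $y\ne0$. Put
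\[
\xi=\frac{\kappa}{1440N},\qquad \zeta=\frac{\xi}{16p\sqrt N},\qquad r_0=\frac{\zeta\rho\,\delta^{3/2}}{96p^2N^6\nu^5},\qquad b=\frac B\alpha .
\]
The assumption on $\alpha$ gives $b\le r_0/(400N)$.

\subsection{Relative stability of the Jacobian}

\begin{Lemma}\label{lem:poly}
Let $\Pi$ be a polynomial of degree at most $k$ on $\R^p$ with values in a finite-dimensional normed space, where $k\ge1$. Let $Z\sim\N(0,I_p)$, $\beta\in(0,1)$ and $\Lambda=4pk^5/\beta$. With probability at least $1-\beta$,
\[
\norm{\Pi(Z+h)-\Pi(Z+h')}\le3\Lambda\norm{h-h'}_1\norm{\Pi(Z)}\qquad\text{whenever }\norm h_1,\norm{h'}_1\le1/\Lambda .
\]
\end{Lemma}

The proof is in Appendix \ref{app:poly}. Let $\widehat J=[J,\ y/B]\in\R^{N\times(p+1)}$, and let $\wedge^j\widehat J$ be the matrix of its $j\times j$ minors. The operator norm of $\wedge^j\widehat J$ is the product of the $j$ largest singular values of $\widehat J$.

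\begin{Lemma}\label{lem:minors}
Outside an event of probability $\delta$, if $\theta_0$ is regular, then for all $j\le N$ and $\theta,\theta'\in\Ball(\theta_0,r_0)$,
\begin{equation}\label{eq:minors}
\norm{\wedge^j\widehat J(\theta)-\wedge^j\widehat J(\theta')}\le\frac\zeta{r_0}\,\norm{\theta-\theta'}\,\norm{\wedge^j\widehat J(\theta_0)} .
\end{equation}
\end{Lemma}

\begin{proof}
The polynomial that represents $F$ depends on $\theta_0$, so we first separate the two. Put $\tau=\rho\sqrt\delta/(4\sqrt p)$ and write $\theta_0=\bar\theta+\tau Z$ with independent $\bar\theta\sim\N(0,(1-\tau^2)I)$ and $Z\sim\N(0,I)$. Let $\bar F$ be the polynomial of degree at most $\nu$ that agrees with $F$ near $\bar\theta$, or zero if there is none. By Markov's inequality, $\tau\norm Z\le\rho/2$ except with probability $\delta/4$. If this holds and $\theta_0$ is regular, then $F=\bar F$ on $\Ball(\theta_0,\rho)$.

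Condition on $\bar\theta$. For each $j$, apply Lemma \ref{lem:poly} to $z\mapsto\wedge^j[D\bar F(\bar\theta+\tau z),\ y/B]$ with the operator norm, $k=N\nu$ and $\beta=\delta/(2N)$. Then $\Lambda=8pN^6\nu^5/\delta$. In the variable $\theta$, the relative Lipschitz constant is $3\Lambda\sqrt p/\tau=\zeta/r_0$. It is valid up to radius $\tau/(\Lambda\sqrt p)\ge r_0$.
\end{proof}

The rest of the section is deterministic. We assume \eqref{eq:minors} and the hypotheses of Theorem \ref{thm:general}. Inequality \eqref{eq:minors} is invariant under orthogonal changes of coordinates in $\R^p$ and $\R^N$. Choose coordinates in which $J_0$ is diagonal, with nonzero entries $s_1\ge\dots\ge s_q$. Write $J_0=ES$, where $E\in\R^{N\times q}$ consists of the first $q$ columns of the identity and $S=[\mathrm{diag}(s_1,\dots,s_q),\ 0]\in\R^{q\times p}$. The vector $v=J_0^\dagger y$ is supported on the first $q$ coordinates, and $\norm v\le B$.

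Let $\mathcal P$ be the set of $N\times q$ matrices whose entries are within $8\zeta$ of those of $E$. Each $P\in\mathcal P$ satisfies $\norm{P-E}\le8\zeta\sqrt{Nq}\le\xi/2$.

\begin{Lemma}\label{lem:factor}
On $\Ball(\theta_0,r_0)$ there are smooth maps $P(\theta)\in\mathcal P$, $Q(\theta)\in\R^{p\times p}$ and $\omega(\theta)\in\R^p$, with $Q$ unit upper triangular, such that
\[
J=PSQ,\quad \norm{Q-I}\le\frac{\xi}{2\sqrt p},\quad \norm{Q^{-1}-I}\le\frac\xi{\sqrt p},\quad J\omega=y,\quad\norm{\omega-v}\le2\xi B .
\]
On the same ball, $\norm J\le1.1s_1$ and $J$ is $s_1/(10r_0)$-Lipschitz.
\end{Lemma}

\begin{proof}
Put $D_j=s_1\cdots s_j$, with $D_{q+1}=0$. We have $\widehat J(\theta_0)=J_0[I,\ v/B]$. The second factor has one singular value at most $\sqrt2$, and its others equal $1$. Hence $\norm{\wedge^j\widehat J(\theta_0)}\le2D_j$, and by \eqref{eq:minors} every $j\times j$ minor stays within $2\zeta D_j$ of its value at $\theta_0$. In particular, all minors of order $q+1$ vanish on the ball. The leading minors $\Delta_j$ satisfy $|\Delta_j/D_j-1|\le2\zeta$ for $j\le q$. The case $j=1$ of \eqref{eq:minors} also gives the last sentence of the lemma.

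By Fact \ref{fact:lu}, $\widehat J=\sum_{j\le q}s_j\ell_jh_j^\top$, where
\[
(\ell_j)_i=\frac{\det\widehat J[1,\dots,j-1,i;\ 1,\dots,j]}{s_j\Delta_{j-1}},\qquad
(h_j)_i=\frac{\det\widehat J[1,\dots,j;\ 1,\dots,j-1,i]}{\Delta_j}.
\]
At $\theta_0$ these vectors are $\ell_j=e_j$ and $h_j=(e_j,\ v_j/B)$. Dividing numerators and denominators by $D_j$ shows that each entry moves by at most $4\zeta/(1-2\zeta)\le8\zeta$.

Let $P$ have columns $\ell_j$. For $j\le q$, let row $j$ of $Q$ consist of the first $p$ entries of $h_j$, and take the other rows from the identity. Then $J=PSQ$ and $\norm{Q-I}\le8\zeta\sqrt{Np}=\xi/(2\sqrt p)$, which also gives the bound on $Q^{-1}$. The last column of $\widehat J$ gives $y=PSz$, where $z_j=B(h_j)_{p+1}$ for $j\le q$ and $z_j=0$ otherwise. Since $\norm{z-v}\le\xi B/2$, the field $\omega=Q^{-1}z$ has the stated properties.
\end{proof}

A Taylor remainder can be much larger than $s_q$. The next lemma avoids this error by giving an exact representation of differences of $F$.

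\begin{Lemma}\label{lem:secant}
Let $\theta,\theta^*\in\Ball(\theta_0,r_0/8)$ and $h=\theta^*-\theta$. There are $\bar P\in\mathcal P$ and $t\in\R^p$ such that
\[
F(\theta^*)-F(\theta)=\bar PSt,\qquad\norm{t-h}\le2\xi\norm h .
\]
\end{Lemma}

\begin{proof}
Consider the vector fields $V_j=Q^{-1}e_j$. Coordinate $j$ of $V_j$ is $1$, its later coordinates vanish, and $\norm{V_j-e_j}\le\xi/\sqrt p$. Start at $\theta$. For $j=p,p-1,\dots,1$, follow $V_j$ for the signed time $t_j$ that brings coordinate $j$ to $\theta_j^*$. Later stages do not change that coordinate, so the path ends at $\theta^*$ provided it stays in $\Ball(\theta_0,r_0)$.

At any point before a possible exit, let $\tilde t$ be the vector of signed times elapsed so far. The displacement from $\theta$ is $\tilde t+\varepsilon$, where $\norm\varepsilon\le\xi\norm{\tilde t}_1/\sqrt p\le\xi\norm{\tilde t}$. For a finished coordinate, $\tilde t_i=h_i-\varepsilon_i$. For the current one, $|\tilde t_i|\le|t_i|=|h_i-\varepsilon_i|$, because $\varepsilon_i$ is constant during its own stage. For the others, $\tilde t_i=0$. Thus $\norm{\tilde t}\le\norm h+\xi\norm{\tilde t}$, and so $\norm{\tilde t}\le2\norm h$. The path stays within $3\norm h\le3r_0/4$ of $\theta$ and never exits. At its end, $\norm{t-h}=\norm\varepsilon\le2\xi\norm h$.

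Along $V_j$, the derivative of $F$ is $PSe_j$. This equals $s_j\ell_j$ for $j\le q$ and vanishes for $j>q$. Take column $j$ of $\bar P$ to be the average of $\ell_j$ over stage $j$, or $e_j$ if $t_j=0$.
\end{proof}

\subsection{Gradient descent}

Define the rescaled residual and the parameter error by
\[
R=\frac y\alpha-F(\theta^+)+F(\theta^-),\qquad \gamma=\frac v\alpha-(\theta^+-\theta^-).
\]
With $J_\pm=J(\theta^\pm)$, one step adds $\eta G$ to $(\theta^+,\theta^-)$, where $G=(J_+^\top R,\,-J_-^\top R)$.

\begin{Lemma}\label{lem:grad}
Suppose $\theta^\pm\in\Ball(\theta_0,48Nb)$ and $\norm\gamma\le2b$. Let $J$ denote either $J_+$ or $J_-$. Then $\norm R\le4s_1b$, and:
\begin{enumerate}[label=(\alph*)]
\item $\ip{J\gamma}R\ge\frac12\norm R^2-10\xi b\norm{J^\top R}$.
\item If $j\le q$ is the largest index with $\norm R\le12bs_j$, then $\norm{J^\top R}\ge\frac12s_j\norm R$.
\item If $R=0$, the first $q$ coordinates of $\gamma$ have norm at most $7\xi b$.
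\end{enumerate}
\end{Lemma}

\begin{proof}
Follow $\omega$ from $\theta^-$ for time $1/\alpha$. This path has length at most $2b$, so it stays in $\Ball(\theta_0,r_0/8)$. Its endpoint $\theta^*$ satisfies $F(\theta^*)=F(\theta^-)+y/\alpha$ and $\norm{\theta^*-\theta^+-\gamma}\le2\xi b$. Lemma \ref{lem:secant}, applied to $\theta^+$ and $\theta^*$, gives
\[
R=\bar Pz,\qquad z=St,\qquad\norm{t-\gamma}\le7\xi b,\qquad\norm t\le3b .
\]
Since $\bigl|\norm R-\norm z\bigr|\le\xi\norm z/2$, this proves $\norm R\le4s_1b$ and (c).

Write $J=PSQ$ and note that $\norm{P^\top\bar P-I}\le2\xi$. We have
\[
\ip{J\gamma}R=z^\top P^\top\bar Pz+\ip{\gamma-Q^{-1}t}{J^\top R}.
\]
The first term is at least $\norm R^2/2$, and $\norm{\gamma-Q^{-1}t}\le10\xi b$. This proves (a).

For (b), every $i>j$ has $s_i<\norm R/(12b)$. The coordinates of $z$ beyond $j$ therefore have norm at most $\norm R/4$. The first $j$ coordinates of $P^\top\bar Pz$ then have norm at least $(1-2\xi)\norm z-\norm R/4\ge0.6\norm R$. Hence
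\[
\norm{J^\top R}=\norm{Q^\top S^\top P^\top\bar Pz}\ge0.6(1-\xi)s_j\norm R\ge\tfrac12s_j\norm R.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We show by induction that the path length up to step $k$ is at most $48Nb$ and that $\norm{\gamma(k)}\le2b$. Both hold at $k=0$, where $\norm{\gamma(0)}\le b$. Assume that they hold up to $k$, so that Lemma \ref{lem:grad} applies at every step $i\le k$.

\emph{Descent.} We have $\eta\norm{G(i)}\le2\eta s_1\norm{R(i)}\le b/2$, so the step stays in $\Ball(\theta_0,r_0)$. There $R$ is a $2s_1$-Lipschitz function of $(\theta^+,\theta^-)$. Its Taylor remainder for a step $h$ is at most $s_1\norm h^2/(20r_0)$. Using $\norm{R(i)}\le4s_1b$ and $b\le r_0$, we get
\begin{equation}\label{eq:descent}
\norm{R(i+1)}^2\le\norm{R(i)}^2-2\eta\norm{G(i)}^2+5s_1^2\eta^2\norm{G(i)}^2\le\norm{R(i)}^2-\eta\norm{G(i)}^2 .
\end{equation}

\emph{Path length.} Steps with $R(i)=0$ have length zero. For any other step, let $j$ be its index from Lemma \ref{lem:grad}(b). By \eqref{eq:descent},
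\[
\norm{R(i)}-\norm{R(i+1)}\ge\frac{\eta\norm{G(i)}^2}{2\norm{R(i)}}\ge\frac{s_j}4\,\eta\norm{G(i)} .
\]
Every step with index $j$ starts with $\norm R\le12bs_j$, and $\norm R$ never increases. These steps therefore have total length at most $(4/s_j)\cdot12bs_j=48b$, whatever the value of $s_j$. Summing over $j$ gives
\begin{equation}\label{eq:length}
\sum_{i\le k}\eta\norm{G(i)}\le48qb\le48Nb .
\end{equation}

\emph{Parameter error.} We have $\gamma(i+1)=\gamma(i)-\eta(J_++J_-)^\top R(i)$. Lemma \ref{lem:grad}(a) and $\eta(2.2s_1)^2\le1$ give
\[
\norm{\gamma(i+1)}^2\le\norm{\gamma(i)}^2-\eta\norm{R(i)}^2+30\xi b\,\eta\norm{G(i)} .
\]
Summing and using \eqref{eq:length}, we obtain
\begin{equation}\label{eq:fejer}
\norm{\gamma(k+1)}^2+\eta\sum_{i\le k}\norm{R(i)}^2\le b^2+1440\xi Nb^2\le2b^2 .
\end{equation}
This completes the induction and proves (ii).

Recall that $y-u=\alpha R$. The first bound in (i) follows from \eqref{eq:fejer} and the monotonicity of $\norm R$. The second follows from \eqref{eq:descent} and $\norm G\ge s_q\norm R/2$.

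In the limit $R=0$, so Lemma \ref{lem:grad}(c) controls the first $q$ coordinates of $\gamma(\infty)$. The remaining coordinates start at zero. These coordinates of $J^\top R=Q^\top S^\top P^\top R$ have norm at most $\xi\norm{J^\top R}$, because they vanish for $S^\top P^\top R$. By \eqref{eq:length}, $\norm{\gamma(\infty)}\le7\xi b+\sqrt2\,\xi\cdot48Nb\le\kappa b$. This is (iii).
\end{proof}

\section{Linearized Autoencoders and Their Inductive Bias}

We now put \eqref{eq:model} in the form \eqref{eq:gen}. Until Section \ref{sec:lecun}, $W,A\in\R^{d\times m/2}$ denote the weights of one half of the network divided by $\sigma$, with the decoder sign reversed in the second half. Set
\[
F=\frac1{\sqrt{md}}A\phi(W^\top X),\qquad\alpha=\sigma^2,\qquad\eta=\frac1{32\lambda_n}.
\]
The step size in \eqref{eq:scale} becomes $\eta/\alpha^2$ in these variables. For joint training, $\theta=(W,A)$. For weak training, $\theta=W$ and we condition on $A$. In place of a spectral gap we will use the condition
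\begin{equation}\label{eq:dom}
\norm{J_0^\top R}^2\ge\frac1{160d}\norm{RX^\top}_F^2\qquad\text{for all }R\in\R^{d\times n}.
\end{equation}
It says that the NTK dominates the linear kernel of the data.

\begin{Lemma}\label{lem:reduce}
Assume \eqref{eq:scale} and $m\ge C\log(1/\delta)$. Fix targets $Y=TX$ with $T\in\R^{d\times d}$ and $\norm T\le1$. In either regime, outside an event of probability $\delta/2$, condition \eqref{eq:dom} implies the conclusions of Theorem \ref{thm:general} with $B=13d$. In particular $\norm{Y-U(k)}_F^2\le Cd^2\lambda_n/(k+1)$, and no activation on the training set changes sign.
\end{Lemma}

\begin{proof}
Put $\rho=\delta/(4mn)$. Except with probability $\delta/8$, all initial preactivations satisfy $|w_r^\top x_i|>\rho$. Then $\theta_0$ is regular with $\nu=2$. Cauchy--Schwarz gives
\begin{equation}\label{eq:jnorm}
\norm{J_0}^2\le\frac{\lambda_n}{md}\bigl(\norm W_F^2+\norm A_F^2\bigr)\le2\lambda_n ,
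\end{equation}
where the last step fails with probability at most $e^{-md/8}\le\delta/8$. So $\eta$ is admissible. By \eqref{eq:dom},
\[
\ip YR^2\le d\,\norm{RX^\top}_F^2\le160d^2\norm{J_0^\top R}^2\qquad\text{for all }R .
\]
By duality, $Y=J_0v$ for some $v$ with $\norm v\le13d$. Apply Theorem \ref{thm:general} with $p\le md$, $N=nd$ and failure probability $\delta/4$. Its condition on $\alpha$ follows from \eqref{eq:scale}.
\end{proof}

We will verify \eqref{eq:dom} with the following lemma.

\begin{Lemma}\label{lem:smallball}
Let $\psi,\psi'\in\R^M$ be random vectors with the same law. Suppose that $\psi+\psi'$ or $\psi-\psi'$ equals $T^\top z$, for a fixed matrix $T$ and a standard Gaussian vector $z$. Let $\psi_1,\dots,\psi_k$ be independent copies of $\psi$, where $k\ge C(M+\log(1/\delta))$. With probability at least $1-\delta/2$,
\[
\sum_{r\le k}\ip{\psi_r}{\mu}^2\ge\frac k{80}\norm{T\mu}^2\qquad\text{for all }\mu\in\R^M .
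\]
\end{Lemma}

\begin{proof}
With probability at least $0.6$, $|\ip z{T\mu}|\ge\norm{T\mu}/2$. Then $|\ip\psi\mu|$ or $|\ip{\psi'}\mu|$ is at least $\norm{T\mu}/4$. So the event $\ip\psi\mu^2\ge\norm{T\mu}^2/16$ has probability at least $0.3$. By Fact \ref{fact:vc}, simultaneously for all $\mu$, it holds for at least $k/5$ of the copies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
The proofs of Theorems \ref{thm:weak} and \ref{thm:joint} below show that the conclusions of Lemma \ref{lem:reduce} hold with probability at least $1-\delta$. Except with probability $\delta$, also $|w_r^\top x|>\rho$ for all $r$. The output of one half at $x$ then has degree at most two on $\Ball(\theta_0,\rho)$. Its Jacobian $J_x$ is $1$-Lipschitz there, and $\norm{J_x(\theta_0)}\le\sqrt2$ as in \eqref{eq:jnorm}. For the limiting weights,
\[
f_\infty(x)=J_x\Bigl(\frac{\theta^++\theta^-}2\Bigr)\,\alpha(\theta^+-\theta^-).
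\]
By Theorem \ref{thm:general}(ii) and (iii), this is within $4\kappa B$ of $J_x(\theta_0)J_0^\dagger X=K_0(x,X)\mathcal K_0^\dagger\mathrm{vec}(X)$.
\end{proof}

\section{Weakly-trained Autoencoders}

\subsection{Convergence}

\begin{Theorem}\label{thm:weak}
Assume \eqref{eq:scale} and $m\ge C(nd+\log(1/\delta))$. For every dataset, with probability at least $1-\delta$, gradient descent on the encoder converges to a global minimizer, and $\norm{X-U(k)}_F^2\le Cd^2\lambda_n/(k+1)$ for all $k$.
\end{Theorem}

\begin{proof}
Let $\chi(w)\in\{0,1\}^n$ have entries $\mathbf 1[w^\top x_i>0]$. Take $\psi=a\chi(w)^\top$ and $\psi'=a\chi(-w)^\top$. Almost surely $\psi+\psi'=a\mathbf 1^\top$. Lemma \ref{lem:smallball} with $M=nd$ gives
\[
\sum_{r\le m/2}\bigl(a_r^\top\Omega\,\chi(w_r)\bigr)^2\ge\frac m{160}\norm{\Omega\mathbf 1}^2\qquad\text{for all }\Omega\in\R^{d\times n}.
\]
Given $R$, put $\Omega_l=R\,\mathrm{diag}(X^\top e_l)$. Entry $(l,r)$ of $J_0^\top R$ is $a_r^\top\Omega_l\chi(w_r)/\sqrt{md}$, and $\Omega_l\mathbf 1=RX^\top e_l$. Summing over $l\le d$ proves \eqref{eq:dom}. Now apply Lemma \ref{lem:reduce}.
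\end{proof}

\subsection{A matching lower bound}

\begin{Theorem}\label{thm:lower}
Let $n\ge5$, $d\ge2$ and $x_i=\cos(2\pi i/n)e_1+\sin(2\pi i/n)e_2$. Assume \eqref{eq:scale} and $m\le nd/40$. With probability at least $1-\delta-3ne^{-cd}$, gradient descent on the encoder satisfies $\norm{X-U(k)}_F^2\ge c/(mn^2)$ for all $k$.
\end{Theorem}

\begin{proof}
Read sample indices modulo $n$. Let $\Gamma\in\R^{n\times n}$ be the matrix for which $Y\Gamma$ has columns $y_{i-1}-2\cos(2\pi/n)y_i+y_{i+1}$. Then $X\Gamma=0$ and $\norm\Gamma\le4$.

Let $I_i$ be the set of neurons $r\le m/2$ whose initial activation signs on $x_{i-1},x_i,x_{i+1}$ are not all equal. Each neuron belongs to $I_i$ with probability $4/n$, so $\mathbb E|I_i|\le d/20$. By Chernoff's bound, $|I_i|\le d/4$ for all $i$, except with probability $ne^{-cd}$. The matrix $A$ is independent of these sets. By Fact \ref{fact:gauss}, except with probability $ne^{-cd}$, each nonempty submatrix $A_{I_i}$ has least singular value at least $\sqrt d/4$. We also assume \eqref{eq:jnorm} and the margin $\rho=\delta/(4mn)$ from Lemma \ref{lem:reduce}.

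Let $V=[v_1,\dots,v_{m/2}]$ have columns in the plane of the data. Then $J_0V=AZ/\sqrt{md}$, where $Z_{ri}=\mathbf 1[w_r^\top x_i>0]\,v_r^\top x_i$. Column $i$ of $Z\Gamma$ is supported on $I_i$. Therefore
\[
\norm{Z\Gamma}_F\le4\sqrt m\,\norm{(J_0V)\Gamma}_F\le16\sqrt m\,\norm{J_0V-X}_F .
\]
Let $\beta_r$ be the norm of row $r$ of $Z\Gamma$. There is an $i$ such that neuron $r$ is inactive on $x_{i-2},x_{i-1}$ and active on $x_i,x_{i+1}$. Entries $i-1$ and $i$ of that row give $|v_r^\top x_i|\le\beta_r$ and $|v_r^\top x_{i+1}|\le3\beta_r$. Since $\sin(2\pi/n)\ge4/n$, we get $\norm{v_r}\le2n\beta_r$. Hence
\begin{equation}\label{eq:coercive}
\norm V_F\le32n\sqrt m\,\norm{J_0V-X}_F .
\end{equation}

Consider the linear iteration $V(k+1)=V(k)+2\eta J_0^\top(X-J_0V(k))$ with $V(0)=0$. Its columns lie in the plane, and its residual never exceeds $\sqrt n$. By \eqref{eq:coercive} and \eqref{eq:scale}, $\norm{V(k)}_F\le32n^{3/2}\sqrt m<\alpha\rho$. By induction, gradient descent changes no activation sign and satisfies $W^\pm(k)=W(0)\pm V(k)/(2\alpha)$ and $U(k)=J_0V(k)$. Finally, \eqref{eq:jnorm} and \eqref{eq:coercive} give
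\[
\sqrt n\le\norm{J_0V(k)}_F+\norm{X-U(k)}_F\le\bigl(32n\sqrt{2nm}+1\bigr)\norm{X-U(k)}_F .\qedhere
\]
\end{proof}

\section{Jointly-trained Autoencoders}

\subsection{Gradient descent}

\begin{Theorem}\label{thm:joint}
Assume \eqref{eq:scale} and $m\ge C(n+\log(1/\delta))$. For every dataset, with probability at least $1-\delta$, gradient descent on both layers converges to a global minimizer, and $\norm{X-U(k)}_F^2\le Cd^2\lambda_n/(k+1)$ for all $k$.
\end{Theorem}

\begin{proof}
Take $\psi=\phi(X^\top w)$ and $\psi'=\phi(-X^\top w)$, so that $\psi-\psi'=X^\top w$. With $\Phi=\phi(W^\top X)$, Lemma \ref{lem:smallball} gives $\Phi^\top\Phi\succeq(m/160)X^\top X$. The decoder block of $J_0^\top R$ is $R\Phi^\top/\sqrt{md}$, so \eqref{eq:dom} holds. Apply Lemma \ref{lem:reduce}.
\end{proof}

Since $\mathrm{rank}\,U\le m$, no algorithm fits $n$ linearly independent samples with $m<n$. The width is therefore optimal up to a constant when $n\le d$.

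\begin{Corollary}\label{cor:deep}
Let $F=AH_{L-1}$, where $H_0=X$, $H_l=\phi(W_l^\top H_{l-1})$, and each hidden layer has width $m\ge C(n+\log(L/\delta))$. Train the difference of two copies of $F$, started from the same independent $\N(0,\sigma^2)$ weights. Suppose $\sigma$ exceeds a fixed polynomial in $m,n,d,L,1/\delta$. Then for every dataset, with probability at least $1-4\delta$, gradient descent on all layers with a small enough constant step size converges to zero loss.
\end{Corollary}

\begin{proof}
Normalize the weights, so that $\alpha=\sigma^L$ and $\nu=L$. Apply Lemma \ref{lem:smallball} to each layer, conditionally on the previous ones. With probability at least $1-\delta$,
\[
H_l^\top H_l\succeq\frac m{80}H_{l-1}^\top H_{l-1}\succeq X^\top X\qquad\text{for all }l .
\]
The decoder block shows that we may take $B=\sqrt d$. All columns of $H_l$ have norm at least $1$, so except with probability $\delta$ every preactivation exceeds $\delta/(Lmn)$ in absolute value. Except with probability $\delta$, $\norm{\theta_0}\le\sqrt{p/\delta}$. Each preactivation is then $L(2\sqrt{p/\delta})^L$-Lipschitz on $\Ball(\theta_0,1)$. Thus $\theta_0$ is regular with $\rho=\delta(L^2mn)^{-1}(2\sqrt{p/\delta})^{-L}$. Taking $L$-th roots in the condition of Theorem \ref{thm:general} gives a polynomial threshold for $\sigma$.
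\end{proof}

\subsection{Supervised labels}

\begin{Proposition}\label{prop:sup}
Let $d\ge2$ and $m\ge C\log(1/\delta)$, and assume \eqref{eq:scale} with $n=3$. There are three pairwise non-parallel unit vectors such that, with labels $y_i=|e_2^\top x_i|\,e_1$, joint training stays bounded away from zero loss with probability at least $1-2\delta$.
\end{Proposition}

\begin{proof}
Take the points at angles $-\beta,0,\beta$ from $e_1$ in the plane of $e_1,e_2$, with $\beta=\delta/m$. The kernel of $X$ is spanned by $\mu=(1,-2\cos\beta,1)^\top$. Except with probability $\delta$, no initial neuron separates the points. As long as no activation changes sign, $F(\theta)\mu=0$. The gradients for the labels $Y$ then equal those for $Y'=Y(I-\mu\mu^\top/\norm\mu^2)$.

We have $Y'=(YX^\dagger)X$. Both $\norm Y$ and the least nonzero singular value of $X$ equal $\sqrt2\sin\beta$, so $\norm{YX^\dagger}\le1$. By Lemma \ref{lem:reduce} and the proof of Theorem \ref{thm:joint}, training on $Y'$ changes no sign, except with probability $\delta$. The two trajectories then coincide forever. Hence $\norm{Y-U(k)}_F^2\ge\norm{Y\mu}^2/\norm\mu^2\ge\frac23\sin^2\beta$.
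\end{proof}

\subsection{Gradient flow from independent weights}\label{sec:lecun}

We finally drop both the mirroring and the large scale. Let $U=A\phi(W^\top X)$, where $W,A\in\R^{d\times m}$ start with independent entries $\N(0,1/d)$ and $\N(0,1/m)$ respectively. A gradient flow is an absolutely continuous solution of $\dot\theta\in-\partial\Loss(\theta)$, where $\partial$ is the Clarke subdifferential.

\begin{Theorem}\label{thm:lecun}
Let $\epsilon\in(0,1)$ and $m\ge Cn^2d^2\log(nd/(\epsilon\delta))$. For every dataset, with probability at least $1-\delta$, every gradient flow on $(W,A)$ satisfies $\norm{X-U(t)}_F^2\le\epsilon$ for all $t\ge2d/\epsilon$.
\end{Theorem}

The proof uses a robust form of Lemma \ref{lem:smallball}, proved in Appendix \ref{app:robust}.

\begin{Lemma}\label{lem:robust}
Let $W_0\in\R^{d\times m}$ be standard Gaussian, with $m\ge C(n+\log(1/\delta))$. With probability at least $1-\delta/2$, every $W$ with $\norm{W-W_0}_F\le\sqrt m/(1300n)$ satisfies $\phi(W^\top X)^\top\phi(W^\top X)\succeq(m/640)X^\top X$.
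\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:lecun}]
We have $\mathbb E\norm{A(0)}_F^2=d$ and $\mathbb E\Loss(0)=3n/4$. With probability at least $1-\delta$, Lemma \ref{lem:robust} holds for $\sqrt d\,W(0)$, and also $\norm{A(0)}_F^2\le2d$ and $\Loss(0)\le3n/\delta$.

Put $R=X-U$, $\Phi=\phi(W^\top X)$ and $r_1=\sqrt m/(1300n\sqrt d)$. Let $T$ be the smaller of $2d/\epsilon$ and the first time at which the path length reaches $r_1$. The partial gradient in $A$ is continuous, so $\dot A=R\Phi^\top$. On $[0,T]$, Lemma \ref{lem:robust} gives
\[
\frac12\frac{\mathrm d}{\mathrm dt}\norm A_F^2+\norm R_F^2=\ip RX\le\sqrt d\,\norm{RX^\top}_F\le\frac{26d}{\sqrt m}\norm{\dot A}_F .
\]
Integrating, we get $\int_0^T\norm R_F^2\le d+26dr_1/\sqrt m\le2d$.

By Fact \ref{fact:chain} and Cauchy--Schwarz, the path length up to time $t_0=\delta/(3n)$ is at most $1$. On an interval $[s,2s]$ it is at most $\sqrt{s\Loss(s)}\le(\int_{s/2}^s\norm R_F^2)^{1/2}$. Sum over $s=2^it_0<T$. There are at most $C\log(nd/(\epsilon\delta))$ terms, so the length up to $T$ is at most $1+\sqrt{Cd\log(nd/(\epsilon\delta))}$. This is less than $r_1$ by the choice of $m$. Hence $T=2d/\epsilon$. Since the loss is non-increasing, $\norm{R(t)}_F^2\le2d/T=\epsilon$ for $t\ge T$.
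\end{proof}

\begin{thebibliography}{99}\small
\bibitem{jacot} A.~Jacot, F.~Gabriel, C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem{du} S.~Du, X.~Zhai, B.~P\'oczos, A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
\bibitem{arora} S.~Arora, S.~Du, W.~Hu, Z.~Li, R.~Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.
\bibitem{oymak} S.~Oymak, M.~Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? arXiv:1812.10004.
\bibitem{liu} C.~Liu, L.~Zhu, M.~Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. arXiv:2003.00307.
\bibitem{nwh} T.~V.~Nguyen, R.~K.~W.~Wong, C.~Hegde. Benefits of jointly training autoencoders: an improved neural tangent kernel analysis. arXiv:1911.11983.
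\bibitem{daniely} A.~Daniely. SGD learns the conjugate kernel class of the network. NeurIPS, 2017.
\bibitem{cob} L.~Chizat, E.~Oyallon, F.~Bach. On lazy training in differentiable programming. arXiv:1812.07956.
\bibitem{boix} E.~Boix-Adser\`a, E.~Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141.
\bibitem{quynh} Q.~Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. arXiv:2101.09612.
\bibitem{tinaz} B.~Tinaz, C.~Xie, M.~Soltanolkotabi. When both layers learn: training dynamics of representing linear models via ReLU networks. arXiv:2606.04476.
\bibitem{blum} L.~Blum, M.~Shub. Evaluating rational functions: infinite precision is finite cost and tractable on average. SIAM J. Comput., 1986.
\bibitem{kane1} D.~Kane. A small PRG for polynomial threshold functions of Gaussians. FOCS, 2011.
\bibitem{nsw} A.~Nagel, E.~Stein, S.~Wainger. Balls and metrics defined by vector fields I. Acta Math., 1985.
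\bibitem{kurdyka} K.~Kurdyka. On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier, 1998.
\bibitem{gupta} C.~Gupta, S.~Balakrishnan, A.~Ramdas. Path length bounds for gradient descent and flow. JMLR, 2021.
\bibitem{km} V.~Koltchinskii, S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. IMRN, 2015.
\bibitem{gant} F.~Gantmacher. \emph{The Theory of Matrices}, Vol.~1. Chelsea, 1959.
\bibitem{gj} P.~Goldberg, M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ds} K.~Davidson, S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, 2001.
\bibitem{ddkl} D.~Davis, D.~Drusvyatskiy, S.~Kakade, J.~Lee. Stochastic subgradient method converges on tame functions. Found. Comput. Math., 2020.
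\bibitem{kane2} D.~Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. Comput. Complexity, 2011.
\end{thebibliography}

\appendix
\section{Useful Facts}

\begin{Fact}[Gaussian elimination; {\cite[Ch.~II]{gant}}]\label{fact:lu}
Let $M$ have rank $q$ and nonzero leading minors $\Delta_1,\dots,\Delta_q$, and put $\Delta_0=1$. Write $M[I;I']$ for the submatrix with rows $I$ and columns $I'$. Then
\[
M_{il}=\sum_{j\le q}\frac{\det M[1,\dots,j-1,i;\ 1,\dots,j]\ \det M[1,\dots,j;\ 1,\dots,j-1,l]}{\Delta_{j-1}\Delta_j}.
\]
\end{Fact}

\begin{Fact}[{\cite{gj}; \cite[Ch.~8]{vershynin}}]\label{fact:vc}
Consider events indexed by $\mu\in\R^M$ and defined by at most three inequalities, each of degree at most two in $\mu$. This class has VC dimension $O(M)$. Hence, given $k\ge C(M+\log(1/\delta))$ independent samples, with probability at least $1-\delta/2$ every event has empirical frequency within $1/20$ of its probability.
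\end{Fact}

\begin{Fact}[\cite{ds}]\label{fact:gauss}
A standard Gaussian $d\times k$ matrix with $k\le d$ has least singular value at least $\sqrt d-\sqrt k-t$, except with probability $e^{-t^2/2}$.
\end{Fact}

\begin{Fact}[{\cite[Sec.~5]{ddkl}}]\label{fact:chain}
Along a gradient flow of a locally Lipschitz semialgebraic function $\Loss$, we have $\frac{\mathrm d}{\mathrm dt}\Loss=-\norm{\dot\theta}^2$ almost everywhere.
\end{Fact}

\section{Proof of Lemma \ref{lem:poly}}\label{app:poly}

First let $g$ be a polynomial of degree at most $k$ in one variable, with values in a normed space. Its values span a space of dimension at most $k+1$. In an Auerbach basis of that space, $g(t)=\sum_ig_i(t)f_i$ with $\norm{f_i}=1$ and $|g_i(t)|\le\norm{g(t)}$. The nonzero scalar polynomials $g_i$ have at most $2k^2$ complex roots in total, counted with multiplicity. A standard Gaussian $t$ lies within distance $s$ of one of them with probability at most $2k^2s$. Otherwise, taking logarithmic derivatives gives
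\[
\norm{g'(t)}\le\sum_i|g_i'(t)|\le\sum_i\frac{\deg g_i}s|g_i(t)|\le\frac{2k^2}s\norm{g(t)} .
\]
With $s=\beta/(2pk^3)$, we get $\norm{g'(t)}\le\Lambda\norm{g(t)}$ except with probability $\beta/(pk)$.

Let $\Pi_j$ be the array of all partial derivatives of $\Pi$ of order $j$, normed by the largest norm of an entry. For each $0\le j<k$, apply the one-variable bound to $\Pi_j$ along each coordinate, conditionally on the other coordinates. With probability at least $1-\beta$, we obtain $\norm{\Pi_{j+1}(Z)}\le\Lambda\norm{\Pi_j(Z)}$ for all $j$. If $\norm h_1\le1/\Lambda$, Taylor's formula now gives
\[
\norm{\partial_i\Pi(Z+h)}\le\sum_{j\ge0}\frac{\norm h_1^j}{j!}\Lambda^{j+1}\norm{\Pi(Z)}\le3\Lambda\norm{\Pi(Z)} .
\]
Integrate along the segment from $h'$ to $h$. \qed

\section{Proof of Lemma \ref{lem:robust}}\label{app:robust}

Put $\rho=1/(400n)$. For $\mu\in\R^n$, let $g(w)=\sum_i\mu_i\phi(w^\top x_i)$. Call $w$ \emph{good} for $\mu$ if
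\[
\min_i|w^\top x_i|>\rho,\qquad g(w)^2\ge4\rho^2\norm{\nabla g(w)}^2,\qquad g(w)^2\ge\norm{X\mu}^2/16 .
\]
For a standard Gaussian $w$, the first condition fails with probability at most $n\rho$. The third holds with probability at least $0.3$, as in Lemma \ref{lem:smallball}.

For the second we use the rotation argument of \cite{kane2}. Let $z$ be an independent copy of $w$, and put $w_t=w\cos t+z\sin t$ and $h(t)=g(w_t)$. For each $t$, the pair $(w_t,\dot w_t)$ has the law of $(w,z)$. The circle splits into at most $2n$ arcs on each of which $h$ is a sinusoid. A sinusoid satisfies $|h|<s|h'|$ on at most a fraction $s$ of the circle. Averaging over $t$ gives
\[
\mathbb P\bigl[|g(w)|<s|\ip{\nabla g(w)}z|\bigr]\le2ns .
\]
Given $w$, we have $|\ip{\nabla g(w)}z|\ge\norm{\nabla g(w)}/2$ with probability at least $1/2$. Taking $s=4\rho$ shows that the second condition fails with probability at most $16n\rho$.

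So $w$ is good with probability at least $0.3-17n\rho\ge1/4$. By Fact \ref{fact:vc}, with probability at least $1-\delta/2$, every $\mu$ has at least $m/5$ good columns in $W_0$. At most $m/10$ columns of $W$ differ from those of $W_0$ by more than $\rho$. The function $g$ is linear within distance $\rho$ of a good column, so there $|g|\ge\norm{X\mu}/8$. Therefore
\[
\norm{\phi(W^\top X)\mu}^2=\sum_rg(w_r)^2\ge\frac m{640}\norm{X\mu}^2\qquad\text{for all }\mu .
\]
This proves the lemma. \qed

\end{document}
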